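# Memory Limits for Bidding Agents in First Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidding agent with an impression quota must find a bid whose winning rate is close to a target $\gamma$. Experiments suggest that win/lose feedback serves this purpose almost as well as observed prices. We show that the two kinds of feedback require different amounts of memory. We consider randomized, time-invariant agents with finitely many states and i.i.d. prices on $[0,1]$ with density at most $L\ge2$. In the long run, all but a fraction $\delta$ of the bids must have winning rate within $\epsilon$ of $\gamma$. With win/lose feedback, the least number of states is $(2+o(1))\gamma(1-\gamma)(L-1)\epsilon^{-2}\ln(1/\delta)$ for fixed $\gamma$ as $\epsilon,\delta\to0$. The classical up-and-down rule attains this, including the constant. With observed prices, the least number has order $(L/\epsilon)\bigl(1+\ln(1/\delta)/\ln(L/\epsilon)\bigr)$, for small $\epsilon$ and $\delta$ and $L\ge\epsilon^{-9}$.

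## Introduction

An advertiser who needs a fraction $\gamma$ of the available impressions has to learn the $\gamma$-quantile of the highest competing bid, which we call the *price*. Ghosh et al. (2009) studied this task in second-price auctions. Morishita et al. (2020) studied it in first-price auctions, where even the winner may not see the price. Their Learn-Then-Bid algorithm observes $m$ prices, and the resulting bid misses the target winning rate by more than $\epsilon$ with probability at most $2\exp(-2m\epsilon^2)$. Because collecting and storing price logs is costly, they also gave algorithms that use only wins and losses. One of these nearly matched Learn-Then-Bid in their experiments.

We ask how far the saving in storage can go: how much must an agent remember to bid accurately, however long it explores?

Prices are drawn i.i.d. from an unknown CDF $\mathcal P$ on $[0,1]$ with density at most $L$. A bid $x$ wins with probability $\mathcal P(x)$. We call it *accurate* if $|\mathcal P(x)-\gamma|\le\epsilon$, which is the criterion in Lemmas 1 and 3 and Theorem 8 of (Morishita et al. 2020). Throughout, we assume
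$$L\ge2,\qquad 0<3\epsilon<\min\{\gamma,1-\gamma\},\qquad 0<\delta\le1/4 .$$

**Definition 1.** *A **$K$-state agent** has $K$ states, one of which is initial. In state $u$ it draws its bid from a distribution $\nu_u$. It then moves to a new state by a randomized rule that does not depend on time. In the **partially observable** situation, the rule sees only $u$ and whether the bid won. In the **fully observable** situation, it also sees the bid and the price.*

Counters and clocks are part of the state. A procedure that explores with finite memory and then repeats one bid forever is a special case. The states form a Markov chain. Let $\pi(u)$ be the limiting expected fraction of auctions spent in state $u$.

**Definition 2.** *The **error** of an agent under $\mathcal P$ is $\sum_u\pi(u)\,\nu_u\{x: x\text{ is not accurate}\}$. In the two situations, $K_{\rm part}$ and $K_{\rm full}$ denote the least number of states of an agent whose error is at most $\delta$ for every $\mathcal P$ with density at most $L$.*

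Our main result is that, for fixed $\gamma$ and as $\epsilon,\delta\to0$, uniformly in $L\ge2$,
$$K_{\rm part}=(1+o(1))\,(L-1)\,\frac{2\gamma(1-\gamma)}{\epsilon^2}\ln\frac1\delta. \tag{1}$$
At $\gamma=1/2$, the best error with $K$ states is therefore the Learn-Then-Bid bound with $m=K/(L-1)$, to first order in the exponent.

Observed prices change the answer. If $L\ge\epsilon^{-9}$ and $L/\epsilon$ exceeds an absolute constant, then
$$K_{\rm full}=\Theta\!\left(\frac L\epsilon\Bigl(1+\frac{\ln(1/\delta)}{\ln(L/\epsilon)}\Bigr)\right). \tag{2}$$
If also $\delta\ge8(L/\epsilon)^{-1/100}$, then $K_{\rm full}=(1+o(1))L/(2\epsilon)$ as $L/\epsilon\to\infty$. That many states are needed just to name an accurate bid, so in this range learning costs almost no additional memory. Where both (1) and (2) apply, hiding the prices multiplies the number of states by a factor of order $\epsilon^{-1}\min\{\ln(1/\delta),\ln(L/\epsilon)\}$.

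The memory model is that of Hellman and Cover (1970), who solved the testing of two hypotheses. Yakowitz (1974) considered several hypotheses. The closest earlier result is due to Leighton and Rivest (1986): the best mean squared error for estimating the bias of one coin with $K$ states has order $1/K$. Berg, Ordentlich, and Shayevitz (2021) attained this order without randomization, and they later surveyed the area (2024). Quantile estimation by a random walk on a grid goes back to (Dixon and Mood 1948; Derman 1957) and reappears as frugal streaming (Ma, Muthukrishnan, and Sandler 2013). Work on noisy binary search (Karp and Kleinberg 2007; Gretta and Price 2024) treats the same feedback, but counts queries rather than states.

The upper bound in (1) is a short analysis of the classical walk. To our knowledge, the matching lower bound and both sides of (2) are new. We treat the fully observable situation first.

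## Fully Observable Situation

### Fingerprint-Then-Bid

An agent that stores a candidate bid together with a test counter uses the product of their numbers of states. The *Fingerprint-Then-Bid* (FTB) algorithm avoids this product. It finds the leading digits of the quantile and replaces them by a residue modulo a small prime, as in (Karp and Rabin 1987). It then finds the trailing digits. Finally, it reads the leading digits back from the prices.

Put $N=L/\epsilon$. The parameters of FTB are:

- $\tau=N^{-1/9}$: the precision of a test,
- $R=\bigl\lceil\sqrt{L/(2\epsilon-12\tau)}\,\bigr\rceil$: the number of rows, and of cells per row,
- $T=\lceil\tau^{-1}\log_2R\rceil$: the number of primes,
- $n=\lceil100\ln(8/\delta)/\ln N\rceil$: the number of prices used to recover a row,
- $b=\lceil(n+1)\ln N/(4\tau)\rceil$: the barrier of a test.

Divide $[0,1]$ into $R$ equal intervals called *rows*, and divide each row into $R$ equal *cells*. Write $\mu(S)$ for the probability that the price lies in $S$.

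For $0<a<1$, the subroutine $\mathrm{Test}(S,a)$ starts a counter at $0$. A price in $S$ raises the counter by one with probability $1-a$. A price outside $S$ lowers it by one with probability $a$. The test answers *high* on reaching $b$ and *low* on reaching $-b$. We call *high* truthful if $\mu(S)\ge a-\tau$, and *low* truthful if $\mu(S)\le a+\tau$.

**Lemma 1.** *A test is untruthful with probability at most $e^{-4\tau b}$. Its expected duration is at most $b^2/\min\{a,1-a\}$.*

*Proof.* Let $\operatorname{logit}p=\ln(p/(1-p))$. The ratio of the upward to the downward probability is $\kappa=\exp(\operatorname{logit}\mu(S)-\operatorname{logit}a)$. By the gambler's ruin formula, the answer is *low* with probability $1/(1+\kappa^b)$. The first claim follows from $\operatorname{logit}'\ge4$. The counter moves with probability at least $\min\{a,1-a\}$ in each auction, and it needs at most $b^2$ moves on average. □

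**Algorithm 1** Fingerprint-Then-Bid (one trial)

```
1. r ← first r in {1,…,R−1} for which Test([0, r/R], γ) is high;
   r ← R if there is none.
2. i ← first i in {1,…,⌈γ/τ⌉−1} for which Test([0,(r−1)/R], γ−iτ) is high;
   i ← ⌈γ/τ⌉ if there is none.
   d ← iτ. If d ≤ ε/2, commit to the bid (r−1)/R.
3. p ← first of the T smallest primes for which
       Test(union of the rows r' ≠ r with r' ≡ r mod p, 2τ) is low;
   restart if there is none.
   s ← r mod p. Forget r.
4. c ← first c in {1,…,R−1} for which
       Test(union of the first c cells of all rows ≡ s mod p, d) is high;
   c ← R if there is none.
5. Observe a price and let r' be its row. Restart unless r' ≡ s mod p.
   Forget everything except (r', c).
   Restart unless the next n−1 prices also lie in row r'.
   Commit to the midpoint of cell c of row r'.
```

The agent bids $0$ until it commits. Once committed, it repeats its bid and restarts with a small probability $\eta$ after each auction. Such rarely left states are a device of (Hellman and Cover 1970).

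**Theorem 1.** *If $L\ge\epsilon^{-9}$, then as $L/\epsilon\to\infty$, uniformly in the other parameters,*
$$K_{\rm full}\le(1+o(1))\,\frac L{2\epsilon}\left\lceil\frac{100\ln(8/\delta)}{\ln(L/\epsilon)}\right\rceil .$$

*Proof.* The hypothesis gives $\epsilon\ge N^{-1/10}$. Hence $12\tau/\epsilon\le N^{-1/100}$ for large $N$, and $R^2=(1+o(1))N/2$.

*A truthful trial.* Suppose that all tests in a trial are truthful. After Step 1,
$$\mathcal P((r-1)/R)\le\gamma+\tau,\qquad \mathcal P(r/R)\ge\gamma-\tau. \tag{3}$$
Put $D=\gamma-\mathcal P((r-1)/R)$. Step 2 gives $(i-2)\tau\le D\le(i+1)\tau$, so $|D-d|\le2\tau$. A commitment in Step 2 is therefore accurate. If there is none, row $r$ has mass at least $D-\tau\ge\epsilon/2-3\tau\ge\epsilon/4$.

Each nonzero difference $r'-r$ has fewer than $\log_2R$ prime divisors. By averaging over the $T$ primes, one of the sets in Step 3 has mass below $\tau$. Step 3 therefore selects a prime. For the selected prime, the other rows congruent to $r$ have total mass at most $3\tau$.

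Let $[x,x']$ be cell $c$ of row $r$. Step 4 gives
$$\mathcal P(x)\le\gamma-D+d+\tau\le\gamma+3\tau,\qquad \mathcal P(x')\ge\gamma-D+d-4\tau\ge\gamma-6\tau .$$
When $c=1$ or $c=R$, the corresponding final bound follows from (3) instead. The winning rate of the midpoint thus differs from $\gamma$ by at most $6\tau+L/(2R^2)\le\epsilon$.

*The error.* For large $N$ a trial has at most $N$ tests. By Lemma 1, some test is untruthful with probability at most $N^{-n}\le(3\tau)^n\le1/2$. A trial therefore commits to an accurate bid with probability at least $\frac12(\epsilon/4)^n$. It commits to an inaccurate bid only if a test is untruthful or Step 5 accepts a row $r'\ne r$. This has probability at most $2(3\tau)^n$. Consequently, a commitment is inaccurate with probability at most
$$4(12\tau/\epsilon)^n\le4N^{-n/100}\le\delta/2 .$$
The expected time from a restart to the next commitment has a bound $T_0$ independent of $\mathcal P$. Take $\eta=\delta/(2T_0)$. By the renewal-reward theorem, the error is at most $\eta T_0+\delta/2=\delta$.

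*The states.* Steps 1–3 store at most $(r,i,p)$ and a counter. Step 4 and the start of Step 5 store at most $(p,s,i,c)$ and a counter. The $T$-th prime is $O(T\ln T)$, so these steps use
$$O(R\,\tau^{-1}\,b\,T^2\ln T)=O(nN^{17/18}\ln^4N)=o(nN)$$
states. The rest of Step 5, including its committed states, uses $nR^2$ states. □

The same construction works in a second-price auction in which only the winner sees the price: the agent bids $1$ until it commits.

### A Lower Bound

All our lower bounds use one family of distributions. Write $z(x)=Lx-\gamma$. For $0<h<\min\{\gamma,1-\gamma\}$ and $\theta\in[0,L-1]$, define
$$\mathcal P_{\theta,h}(x)=\begin{cases}Lx,& z(x)<-h,\\ \gamma+\max\{-h,\min\{h,z(x)-\theta\}\},& -h\le z(x)\le L-1+h,\\ 1-L(1-x),& z(x)>L-1+h.\end{cases} \tag{4}$$
This is a CDF with density at most $L$. It rises from $\gamma-h$ to $\gamma+h$ as $z(x)$ goes from $\theta-h$ to $\theta+h$.

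The next lemma adapts the cut argument of (Hellman and Cover 1970). Comparing each hypothesis with the sum of all the others assigns it a private set of states.

**Lemma 2.** *Suppose that a $K$-state agent has error at most $\delta$ under $M\ge2$ distributions whose sets $A_1,\dots,A_M$ of accurate bids are disjoint. Then $K\ge M$. If the corresponding transition matrices satisfy $Q_k\le\Gamma Q_j$ entrywise for all $j,k$, with $\Gamma>1$, then also*
$$K\ge\frac{M}{2\ln\Gamma}\ln\frac{1-\delta}\delta .$$

*Proof.* For each $k$, some state has $\nu_u(A_k)\ge1-\delta>1/2$. These states are distinct, so $K\ge M$.

For the second claim, discard the unreachable states and add a return to the initial state with probability $\eta$ in each step. This preserves $Q_k\le\Gamma Q_j$ and makes every chain irreducible. As $\eta\to0$, the new stationary laws converge to the original long-run laws. It therefore suffices to treat irreducible chains, with stationary laws $\pi_1,\dots,\pi_M$.

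Fix $k$, and put $\sigma=\sum_{j\ne k}\pi_j$ and $\ell(u)=\pi_k(u)/\sigma(u)$. Let $\ell_-<\ell_+$ be consecutive values of $\ell$, and let $S=\{u:\ell(u)\ge\ell_+\}$. By stationarity,
$$F_j:=\sum_{u\in S}\pi_j(u)Q_j(u,S^c)=\sum_{u\notin S}\pi_j(u)Q_j(u,S)>0 .$$
The first expression gives $F_k\ge\ell_+\Gamma^{-1}\sum_{j\ne k}F_j$. The second gives $F_k\le\ell_-\Gamma\sum_{j\ne k}F_j$. Hence $\ell_+\le\Gamma^2\ell_-$.

Let $n_k$ count the states with $\ell(u)>1$. Since $\min\ell\le1$, we obtain $\max\ell\le\Gamma^{2n_k}$. With $e_k=\sum_u\sigma(u)\nu_u(A_k)$, it follows that
$$1-\delta\le\Gamma^{2n_k}e_k .$$
A state is counted for at most one $k$, so $\sum_kn_k\le K$. The sets $A_k$ are disjoint, so $\sum_ke_k\le M\delta$. Multiplying over $k$ and applying the AM–GM inequality gives $(1-\delta)^M\le\Gamma^{2K}\delta^M$. □

**Theorem 2.** *For every $L\ge2$,*
$$K_{\rm full}\ge\max\left\{\frac{L-1}{2\epsilon},\ \frac{L-1}{8\epsilon\ln(L/\epsilon)}\ln\frac{1-\delta}\delta\right\}.$$

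*Proof.* The accurate bids for $\mathcal P_{\theta,2\epsilon}$ satisfy $|z(x)-\theta|\le\epsilon$. There are $\lceil(L-1)/(2\epsilon)\rceil$ values of $\theta$ more than $2\epsilon$ apart. Lemma 2 gives the first bound.

For the second, use the CDFs $(1-\epsilon)\mathcal P_{\theta,3\epsilon}(x)+\epsilon x$. Their accurate bids satisfy $|z(x)-\theta|\le2\epsilon$, so we may take $M=\lceil(L-1)/(4\epsilon)\rceil$. Their densities lie in $[\epsilon,L]$. Each transition probability is the integral of a fixed nonnegative function against the density, so Lemma 2 applies with $\Gamma=L/\epsilon$. □

Theorems 1 and 2 prove (2) and the asymptotic formula stated after it.

## Partially Observable Situation

Without prices, forgotten digits cannot be read back. We first analyze the up-and-down rule and then show that no agent improves on its leading term.

### Up-and-Down

The inputs are:

- $\gamma$: the target fraction,
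- $L$: the bound on the density,
- $K\ge2$: the number of states.

**Algorithm 2** Up-and-Down$(\gamma,L,K)$

```
m ← (K−1)/(L−1);  j ← 0.
for each auction do
    Bid x_j = (γ + j/m)/L.
    if the bid wins then j ← max{j−1, 0} with probability 1−γ
    else j ← min{j+1, K−1} with probability γ.
end for
```

Let $v_-(h)$ and $v_+(h)$ be the minimum and maximum of $p(1-p)$ over $|p-\gamma|\le h$.

**Theorem 3.** *For every $\mathcal P$ with density at most $L$, the error of Algorithm 2 is at most*
$$2\exp\left(-\frac{m\epsilon^2-3\epsilon}{2v_+(\epsilon)}\right).$$

*Proof.* We may assume $m\epsilon>3$. Put $p_j=\mathcal P(x_j)$ and $r=\lfloor m\epsilon\rfloor$. The long-run law is stationary for a birth-and-death chain, so
$$\pi(j)(1-\gamma)p_j=\pi(j-1)\,\gamma\,(1-p_{j-1}).$$
Suppose that $p_j>\gamma+\epsilon$. Since $p_j\le Lx_j$, we have $j>r$. The density bound also gives $p_{j-r+i}\ge\gamma+i/m$ for $0\le i\le r$. Therefore
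$$\begin{aligned}\pi(j)&\le\pi(j-r)\prod_{i=1}^r\frac{\gamma\,(1-\gamma-(i-1)/m)}{(1-\gamma)(\gamma+i/m)}\\&\le\pi(j-r)\exp\Bigl(-\sum_{i=1}^{r-1}\bigl[\operatorname{logit}(\gamma+i/m)-\operatorname{logit}\gamma\bigr]\Bigr)\\&\le\pi(j-r)\exp\Bigl(-\frac{r(r-1)}{2m\,v_+(\epsilon)}\Bigr).\end{aligned}$$
Sum over all such $j$ and use $r(r-1)\ge m^2\epsilon^2-3m\epsilon$. States with $p_j<\gamma-\epsilon$ are handled by reflecting $[0,1]$ and replacing $\gamma$ with $1-\gamma$. □

### A Matching Lower Bound

We use the following tool, which Leighton and Rivest (1986) applied to a single coin. It does not require irreducibility.

**Theorem 4 (Markov chain tree theorem).** *Let $Q$ be a finite transition matrix. A forest is an acyclic set of edges $(u,u')$ with $Q(u,u')>0$, at most one leaving each state. Its weight is the product of these entries. Among the forests with the largest possible number of edges, the fraction of the total weight carried by those in which the path from the initial state ends at $u$ equals $\pi(u)$.*

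For a single coin, these weights are log-convex in the log-odds after a common rescaling. In the family (4), each state has its own winning rate, which depends nonlinearly on $\theta$. The next lemma restores convexity at a bounded cost per state. Define
$$a(h)=\frac1{v_-(h)}+\frac h{v_-(h)^2}.$$

**Lemma 3.** *Fix $h$ and a $K$-state agent with win/lose feedback. Its long-run law under $\mathcal P_{\theta,h}$ can be written as*
$$\pi_\theta(u)=\frac{W_u(\theta)}{\sum_{u'}W_{u'}(\theta)},\qquad 0\le\theta\le L-1,$$
*where each $W_u$ is either identically zero, or positive with $\ln W_u$ convex and all its slopes in $[0,Ka(h)]$.*

*Proof.* Write $v=v_-(h)$. Fix a state $u$. Let $p(\theta)=\int\mathcal P_{\theta,h}\,d\nu_u$ be its winning rate, and let $w=\nu_u\{x:-h\le z(x)\le L-1+h\}$. If $w=0$, then $p$ is constant, and we put $C_u=1$.

Suppose that $w>0$. By concavity, $p(1-p)\ge wv$. The function $p$ is Lipschitz and nonincreasing, and it varies by at most $2hw$. Almost everywhere,
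$$-(\operatorname{logit}p)'=g:=\frac q{p(1-p)},\qquad q(\theta)=\nu_u\{x:\theta-h<z(x)\le\theta+h\}.$$
Extend $q$ and $g$ by zero outside $[0,L-1]$, and extend $p$ by its endpoint values. The function $q$ is a mixture of indicators of intervals, with total mass at most $w$. Thus $q\le w$, and the total variation of $q$ is at most $2w$. The total variation of $1/(p(1-p))$ is at most $2hw/(wv)^2$. Hence the total variation of $g$ is at most
$$\frac{2w}{wv}+w\,\frac{2hw}{(wv)^2}=2a(h).$$

Since $g$ vanishes at both ends of the line, its total positive and negative variations are equal. So $g=G^+-G^-$, where $G^\pm$ are nondecreasing with values in $[0,a(h)]$. Put
$$C_u(\theta)=\frac{\exp\int_0^\theta G^+}{1-p(\theta)} .$$
Then $\ln(C_u(1-p))$ has derivative $G^+$, and $\ln(C_up)$ has derivative $G^-$. Both functions are convex with slopes in $[0,a(h)]$.

Every transition probability out of $u$ has the form $\alpha p+\beta(1-p)$ with constants $\alpha,\beta\ge0$, and so does the constant $1$. In particular, the set of positive transitions does not depend on $\theta$. Sums preserve both log-convexity and bounds on logarithmic slopes. Thus $C_u$ and every nonzero $C_uQ(u,u')$ are log-convex, with logarithmic slopes in $[0,a(h)]$.

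Now multiply every forest weight in Theorem 4 by $\prod_uC_u$. Each weight becomes a product of $K$ such factors, one per state. Let $W_u$ be the sum of these products over the forests counted in $\pi_\theta(u)$. □

The slopes can increase by only $Ka(h)$ over a parameter interval of length $L-1$. We locate a point where they increase slowly by touching the graph of $\ln\sum_uW_u$ from above with a parabola. Near that point, the agent cannot tell the distributions apart well.

**Theorem 5.** *For every $K$-state agent with win/lose feedback, the supremum of the error over distributions with density at most $L$ is at least*
$$\frac14\exp\left(-\frac12\Bigl(\epsilon\sqrt{\frac{K\,a(\epsilon)}{L-1-2\epsilon}}+2\Bigr)^2\right).$$

*Proof.* Take $h$ slightly larger than $\epsilon$. With $W_u$ from Lemma 3, put
$$\Phi=\ln\sum_uW_u,\qquad \rho=\frac{Ka(h)}{L-1-2h},\qquad \psi(\theta)=\Phi(\theta)-\frac\rho2(\theta-h)^2 .$$
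The slopes of $\Phi$ lie in $[0,Ka(h)]$. Hence $\psi$ is nondecreasing on $[0,h]$ and nonincreasing on $[L-1-h,L-1]$. It attains its maximum at some $\theta_0\in[h,L-1-h]$. With $c=\rho(\theta_0-h)$, this gives
$$\Phi(\theta_0+t)\le\Phi(\theta_0)+ct+\rho t^2/2\qquad(|t|\le h).$$

For each nonzero $W_u$, let $s_u$ be a subgradient of $\ln W_u$ at $\theta_0$, and put $Z_u=s_u-c$. Convexity gives $W_u(\theta_0+t)\ge W_u(\theta_0)e^{ts_u}$. Therefore
$$\pi_{\theta_0+t}(u)\ge\pi_{\theta_0}(u)\exp(tZ_u-\rho t^2/2)\qquad(|t|\le h). \tag{5}$$

Draw a state $U$ from $\pi_{\theta_0}$ and a bid $B$ from $\nu_U$. Summing (5) over $u$ shows that $\mathrm E\,e^{tZ_U}\le e^{\rho t^2/2}$ for $|t|\le h$. Let $\lambda=\min\{h,\rho^{-1/2}\}$. Markov's inequality with $t=\pm\lambda$ shows that each of the events $Z_U\ge2/\lambda$ and $Z_U\le-2/\lambda$ has probability at most $e^{-3/2}<1/4$.

Case 1: $\Pr(z(B)\le\theta_0)\ge1/2$. Under $\mathcal P_{\theta_0+h,h}$, a bid with $z(B)\le\theta_0$ has winning rate at most $\gamma-h$, so it is inaccurate. By (5), the error under this distribution is at least
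$$\mathrm E\Bigl[\mathbf 1\{z(B)\le\theta_0\}\,e^{hZ_U-\rho h^2/2}\Bigr]\ge\frac14\exp\Bigl(-\frac{2h}\lambda-\frac{\rho h^2}2\Bigr).$$

Case 2: $\Pr(z(B)\ge\theta_0)\ge1/2$. The same bound holds under $\mathcal P_{\theta_0-h,h}$, by taking $t=-h$.

Since $h/\lambda\le1+h\sqrt\rho$, in both cases the error is at least $\frac14\exp(-(h\sqrt\rho+2)^2/2)$. Let $h\downarrow\epsilon$. □

**Corollary 1.** *For every $L\ge2$,*
$$\frac{L-1-2\epsilon}{a(\epsilon)\,\epsilon^2}\Bigl(\sqrt{2\ln\tfrac1{4\delta}}-2\Bigr)_+^2\ \le\ K_{\rm part}\ \le\ 2+\frac{L-1}{\epsilon^2}\Bigl(2v_+(\epsilon)\ln\frac2\delta+3\epsilon\Bigr).$$
*In particular, (1) holds for fixed $\gamma$ as $\epsilon,\delta\to0$.*

*Proof.* Solve the bounds of Theorems 3 and 5 for $K$. Both $1/a(\epsilon)$ and $v_+(\epsilon)$ tend to $\gamma(1-\gamma)$. □

An exchange might report the agent's own bid together with the outcome. An agent that bids at random could then use that bid without having stored it. Lemma 3 does not cover this feedback, but the order of the bound survives.

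**Corollary 2.** *Fix $\gamma$. If the transition rule sees the state, the agent's own bid and whether it won, then error at most $\delta$ for all densities at most $L$ still requires $\Omega(L\epsilon^{-2}\ln(1/\delta))$ states.*

*Proof.* Use the $\lceil(L-1)/(2\epsilon)\rceil$ distributions $\mathcal P_{\theta,2\epsilon}$ from Theorem 2, and let $\gamma_0=\min\{\gamma,1-\gamma\}$. For every bid and either outcome, the probabilities under any two of these distributions differ by a factor of at most $\Gamma=(\gamma_0+2\epsilon)/(\gamma_0-2\epsilon)$. The same then holds for the transition probabilities. Since $\ln\Gamma=O(\epsilon)$, Lemma 2 gives the claim. □

## Conclusion

We determined the leading term, as $\epsilon,\delta\to0$, of the number of states that a time-invariant agent needs to bid accurately from wins and losses. The up-and-down rule attains it, so no refinement of binary search can lower it. When $L\ge\epsilon^{-9}$, observed prices reduce the number of states by a factor of order $\epsilon^{-1}\min\{\ln(1/\delta),\ln(L/\epsilon)\}$. In bits, the saving is the logarithm of this factor.

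These results concern long-run accuracy. FTB may explore for a very long time, and we have not optimized its exponent $9$. The order of $K_{\rm full}$ for intermediate $L$ and the trade-off between memory and exploration time remain open.
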